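# Fair Rate and Power Control with Unknown Cross Gains: Spectral Norm Characterization and Measurement Complexity

Claude

*Autonomous unpublished manuscript*

**Abstract**—Learning the cross gains of a wireless network with $L$ links takes on the order of $L$ rounds of interference measurement. How many rounds does it take just to find fair end-to-end rates and powers? We study this question for a static channel, fixed routes, $M$ affine power constraints and a central controller with exact measurements. When the channel is reciprocal, a randomized algorithm comes within a factor $1-\epsilon$ of the optimum in $M\cdot\mathrm{polylog}(LM\kappa/\epsilon)$ rounds, where $\kappa$ is a known bound on the dynamic range. This holds for max-min fairness and for $\alpha$-fairness with $\alpha\ge1$, and for a class of log-log concave link rate functions that contains the Shannon and CDMA functions. For these two functions we also prove worst-case lower bounds. For finite $\alpha\ge1$, inverse polynomial accuracy needs $\Omega(M)$ rounds when $M\le L$, and $\Omega(L)$ rounds without reciprocity even when $M=1$. For $0<\alpha<1$, a small constant accuracy needs $\Omega(L/\log L)$ rounds even with reciprocity and $M=1$.

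**Index Terms**—Network utility maximization, power control, channel reciprocity, Perron-Frobenius theory, matrix-vector complexity

## I. INTRODUCTION

A wireless network learns about its interference by transmitting and listening. Each trial power vector gives one reading per receiver, and the readings are useful only while the channel stays fixed. The number of these measurement rounds is therefore a basic cost of resource allocation. Sounding the $L$ links one at a time always works, and the question is when one can do substantially better.

Cai, Tan and Low [1] solved the weighted max-min problem for end-to-end rates and link powers by nonlinear Perron-Frobenius theory. Their iteration uses measured link rates in place of the cross gains, and it converges geometrically at a rate that depends on the channel. Their reduction uses the fact that the optimal flow rates are a multiple of a known vector. For proportional fairness [2] and $\alpha$-fairness [3], the direction of the optimal rate vector depends on the unknown channel. These problems have been treated by gradient and pricing methods [4], [5], by measurements in a reversed or *adjoint* network [6], and by fixed-point iterations [7]. To our knowledge, no polylogarithmic worst-case bound on the number of rounds was known for them.

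A round is essentially a product of a vector with a nonnegative matrix. When the entries of the matrix are given, Perron vectors and well-conditioned matrix scalings can be computed in nearly linear time [8], [9]. When only products are available, a symmetric Laplacian can be approximated spectrally from polylogarithmically many of them [10]. On the other hand, general linear systems need polynomially many products [11], [12], and deterministic algorithms need $\Omega(\epsilon^{-1}\log(1/\epsilon))$ products for packing linear programs [13]. So nonnegativity alone does not make an optimization problem cheap.

We prove the following, for a central controller with exact measurements.

1. Over a reciprocal channel, the joint rate and power problem can be solved in $M\cdot\mathrm{polylog}(LM\kappa/\epsilon)$ rounds, for any routing and under the log-log concavity conditions of Section II (Theorem 2). No spectral gap enters the bound. Under a single total power constraint, the number of rounds is polylogarithmic.
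2. The main tool finds, in any known convex set of logarithmically bounded exponents, diagonal scalings that nearly meet an attainable bound on the spectral norm of an unknown nonnegative matrix. It uses polylogarithmically many products with the matrix and its transpose (Theorem 1).
3. For finite $\alpha$ and inverse polynomial accuracy, the factor $M$, the use of reciprocity and the restriction $\alpha\ge1$ are each necessary in the worst case (Theorems 3–5).

Section II describes the model. Section III gives the characterization and the algorithms, Section IV gives the lower bounds, and Section V concludes. The appendix proves the matrix learning lemma used in Section III.

We adopt these conventions.

- Inequalities $\le$ are entrywise, and $\preceq$ is the positive semidefinite order.
- Scalar functions, products and quotients of vectors are entrywise. Inside a matrix product, $e^{a}$ stands for $\mathrm{diag}(e^{a})$.
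- $\|\cdot\|$ is the Euclidean or spectral norm, and $\rho(\cdot)$ is the spectral radius.
- For a square matrix $Z$ with conjugate transpose $Z^*$, we write
$$\Lambda_Z=\begin{pmatrix}I&-Z\\-Z^*&I\end{pmatrix},\qquad Z^\sharp=\begin{pmatrix}0&Z\\0&0\end{pmatrix}.$$
Note that $\Lambda_Z\succeq0$ if and only if $\|Z\|\le1$.

## II. SYSTEM MODEL

We use the network model of [1], except that cross gains may vanish. There are $L$ links and $S$ flows. The routing matrix $R\in\{0,1\}^{L\times S}$ has no zero column. Let $G_{lj}$ be the gain from transmitter $j$ to receiver $l$. Put $F_{lj}=G_{lj}/G_{ll}$ for $l\ne j$ and $F_{ll}=0$, and let $v_l$ be the noise power at receiver $l$ divided by $G_{ll}$. Then
$$\mathsf{SINR}_l(p)=\frac{p_l}{(Fp+v)_l}.$$
The power constraints are $Dp\le\mathbf 1$, where $D\ge0$ has rows $d_1^\top,\dots,d_M^\top$. The problem is
$$\begin{aligned}\underset{r\ge0,\ p\ge0}{\text{maximize}}\quad&u(r)\\ \text{subject to}\quad&Rr\le C(\mathsf{SINR}(p)),\quad Dp\le\mathbf 1.\end{aligned}\tag{1}$$
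Let $u_*$ be its optimal value. A feasible pair $(r,p)$ is *$\epsilon$-optimal* if $u(r)\ge(1-\epsilon)u_*$.

Our algorithm requires the following of the link rate function $C$ and the utility $u$.

- **C1.** $C$ is continuous and strictly increasing on $\mathbb R_{\ge0}$, with $C(0)=0$.
- **C2.** $C(x)/x$ is nonincreasing.
- **C3.** $\log C(e^t)$ is concave in $t$.
- **U1.** $u$ is continuous, nondecreasing and homogeneous of degree one on $\mathbb R^S_{\ge0}$, and positive on positive vectors.
- **U2.** $\log u(e^y)$ is concave in $y$.

The CDMA function $C(x)=x$ and the Shannon function $C(x)=\log(1+x)$ satisfy C1–C3. For positive weights $w_i$ summing to one, we write weighted $\alpha$-fairness in the homogeneous form
$$u_\alpha(r)=\Big(\sum_i w_i r_i^{1-\alpha}\Big)^{1/(1-\alpha)},\qquad u_1(r)=\prod_i r_i^{w_i}.$$
Conditions U1 and U2 hold for $u_\alpha$ with $\alpha\ge1$, and for the max-min utility $\min_i r_i/w_i$ of [1].

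The controller knows $R,D,v,C,u$ and the direct gains. It does not know $F$.

*Assumption 1:* The controller knows a number $\kappa\ge2$ such that all entries of $F,v,D$ are at most $\kappa$, all entries of $v$ are at least $1/\kappa$, and each column of $D$ has an entry that is at least $1/\kappa$.

In a *forward round*, the links transmit with feasible powers $p$, and the receivers report $Fp+v$ exactly.

*Assumption 2 (Reciprocity):* The controller can also run *reverse rounds*, in which it chooses a sufficiently small $q\ge0$ and learns $F^\top q$ exactly.

This is the adjoint network of [6]. If receiver $l$ transmits with power $q_l/G_{ll}$ over a reciprocal channel, then transmitter $j$ hears $q_j+(F^\top q)_j$ above its noise floor.

By splitting a vector into its positive and negative parts and rescaling, any product with $F$ or $F^\top$ is obtained in two rounds. All of $F$ is obtained in $L$ forward rounds. We count rounds only, and we assume that the computations between rounds are exact.

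## III. JOINT RATE AND POWER CONTROL FROM FEW MEASUREMENTS

### A. Spectral Norm Characterization

We first separate the network layer, which is known, from the physical layer, which is not. For an SINR vector $\gamma\ge0$, define
$$V(\gamma)=\max\{u(r)\mid r\ge0,\ Rr\le C(\gamma)\}.$$

The closed-form max-min solution in [1, Theorem 4] involves one rank-one perturbation of $F$ for each power constraint. We collect these perturbations in a block diagonal matrix of order $n=(M+1)L$:
$$A=\mathrm{diag}(A_0,\dots,A_M),\qquad A_0=F,\qquad A_m=F+vd_m^\top .\tag{2}$$
Vectors $a,b\in\mathbb R^n$ are split into corresponding blocks $a_m,b_m\in\mathbb R^L$.

Fix an accuracy $\epsilon\in(0,1)$ and a failure probability $\delta\in(0,1)$. For a sufficiently large absolute constant $c$, put
$$K=\Big\lceil c\log\frac{LM\kappa}{\epsilon\delta}\Big\rceil .\tag{3}$$
For $\tau>0$, define the known set
$$\mathcal X_\tau=\{(a,b)\in[-K,K]^{2n}\mid a_m+b_m=a_0+b_0\ \ \forall m,\ \ V(e^{a_0+b_0})\ge\tau\}.$$

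**Lemma 1:** Suppose C1–C3 and U1–U2 hold. If $t\ge0$ and $\gamma'\ge e^{-t}\gamma$, then $V(\gamma')\ge e^{-t}V(\gamma)$. Moreover, $\mathcal X_\tau$ is compact and convex.

**Lemma 2:** Suppose in addition that Assumption 1 holds.

(a) If $a_m+b_m=s$ for all $m$ and $\|e^aAe^b\|<1$, then $p(s)=(I-e^sF)^{-1}e^sv$ is a feasible power vector with SINR vector $e^s$.

(b) There are $s_*\in[-K,K]^L$ with $\tau_*:=V(e^{s_*})\ge e^{-3\epsilon}u_*$, and $(a_*,b_*)\in\mathcal X_{\tau_*}$ with $\|e^{a_*}Ae^{b_*}\|\le1$.

*Proof of Lemma 1:* By C1 and C2, $C(\gamma')\ge e^{-t}C(\gamma)$. The first claim follows from the homogeneity of $u$. It implies that $V(e^s)$ is continuous in $s$, so $\mathcal X_\tau$ is compact.

Let $r,r'$ attain $V(e^s),V(e^{s'})$, and let $0<\theta<1$. Hölder's inequality and C3 give
$$R(r^{1-\theta}r'^{\theta})\le C(e^s)^{1-\theta}C(e^{s'})^{\theta}\le C(e^{(1-\theta)s+\theta s'}).$$
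By U2 and continuity, $u(r^{1-\theta}r'^\theta)\ge u(r)^{1-\theta}u(r')^\theta$. Hence $\log V(e^s)$ is concave, and $\mathcal X_\tau$ is convex. ∎

*Proof of Lemma 2:* (a) The matrix $e^{a_m}A_me^{b_m}$ is similar to $e^sA_m$, so $\rho(e^sA_m)<1$ for every $m$. The case $m=0$ shows that $p=p(s)$ is positive and satisfies $p=e^s(Fp+v)$. If $d_m^\top p\ge1$ for some $m$, then $e^sA_mp\ge p$. This would force $\rho(e^sA_m)\ge1$, a contradiction.

(b) Let $p_*$ be optimal in (1), and set
$$p^\circ=\frac1{1+\epsilon}\Big(p_*+\frac{\epsilon}{L\kappa^2}\mathbf 1\Big).$$
By Assumption 1, $Dp^\circ\le\mathbf 1$ and $Fp^\circ+v\le(1+\epsilon)(Fp_*+v)$. Hence $\mathsf{SINR}(p^\circ)\ge e^{-2\epsilon}\mathsf{SINR}(p_*)$. Put $s_*=\log\mathsf{SINR}(p^\circ)-\epsilon\mathbf 1$. Lemma 1 gives $\tau_*\ge e^{-3\epsilon}u_*$.

The matrices $T_m=e^{s_*}A_m$ satisfy $T_mp^\circ\le e^{-\epsilon}p^\circ$. So $y_m=(I-T_m^\top)^{-1}\mathbf 1$ exists and satisfies
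$$y_m\ge\mathbf 1,\qquad T_m^\top y_m\le y_m,\qquad y_m^\top p^\circ\le\frac{\mathbf 1^\top p^\circ}{1-e^{-\epsilon}}.$$
Choose $b_{*m}=\frac12\log(p^\circ/y_m)$ and $a_{*m}=s_*-b_{*m}$. For $Z=e^{a_{*m}}A_me^{b_{*m}}$ and $h=\sqrt{p^\circ y_m}>0$, we have $Zh\le h$ and $Z^\top h\le h$. Thus $Z^\top Zh\le h$, and $\|Z\|^2=\rho(Z^\top Z)\le1$.

The entries of $p^\circ$ lie in $[\epsilon/(2L\kappa^2),\kappa]$, and those of $Fp^\circ+v$ lie in $[1/\kappa,2L\kappa^2]$. So all entries of $s_*,a_*,b_*$ are $O(\log(L\kappa/\epsilon))$ in absolute value, and they lie in $[-K,K]$. ∎

### B. Scaling an Unknown Nonnegative Matrix

By Lemma 2, it suffices to find scalings in a known convex set that bring $\|e^aAe^b\|$ down to about one. In this subsection, $A$ is any nonnegative $n\times n$ matrix, and $K\ge20$ is any integer with $n\le e^K$, $\|A\|\le e^K$ and $e^{-K}\le\epsilon\le1$. We set
$$\eta=\frac{10^{-5}}{K},\qquad\theta=\frac1{16K}.$$

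We will maintain a model of $A$. For real $B$ with $\|B\|<1$ and complex $E$, define
$$\|E\|_B=\big\|\Lambda_B^{-1/2}E^\sharp\Lambda_B^{-1/2}\big\|.\tag{4}$$
This equals $\|(I-BB^\top)^{-1/2}E(I-B^\top B)^{-1/2}\|$. Up to a constant, it is the error measure of the singular value approximation of [14]. The next lemma interprets it as a robustness margin, and the one after it shows that the error can be reduced with few products.

**Lemma 3:**

(a) $\|E\|\le2\|E\|_B$.

(b) If $\|E\|_B\le1/2$, then $\|B+E\|\le1$.

(c) If $\|B+zE\|\le1$ for all complex $z$ with $|z|\le\varrho$, then $\|E\|_B\le1/\varrho$.

**Lemma 4 (Refinement):** Let $A,B$ be nonnegative $n\times n$ matrices with $B$ known, $\|B\|\le1-e^{-2K}$ and $\|A-B\|_B\le\eta$. From $O(K^{14})$ products with $A$ and $A^\top$, one can find, with probability at least $1-e^{-3K}$, a matrix $B'\ge0$ with $\|A-B'\|_B\le\eta/16$.

Lemma 4 is proved in the appendix.

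*Proof of Lemma 3:* Part (a) follows from $\|\Lambda_B\|\le2$. Let $N$ be the matrix inside the norm in (4). Then $\|B+zE\|\le1$ if and only if $zN+\bar zN^*\preceq I$, which gives (b). For (c), the choices $z=\pm\varrho$ and $z=\pm\mathrm i\varrho$ give $\|N+N^*\|\le1/\varrho$ and $\|N-N^*\|\le1/\varrho$. Hence $\|N\|\le1/\varrho$. ∎

For $x=(a,b,t)$ with $t$ a scalar, write $Z[x]=e^{-t}e^aZe^b$. The following algorithm alternates between refining the model and choosing scalings that are safe for every matrix near the model. It reports failure if any feasibility problem that it meets has no solution.

**Algorithm 1 (Scaling from Products):**

*Initialization:* The input is a compact convex set $\mathcal X\subset[-K,K]^{2n}$. Choose any $(a,b)\in\mathcal X$. Set $t_0=4K$, $x_0=(a,b,t_0)$, $B_0=0$ and $k=0$.

1) Define the error ball
$$\mathcal E_k=\{E\in\mathbb C^{n\times n}\mid \|E[x_k]\|_{B_k[x_k]}\le1\}.$$

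2) Apply Lemma 4 to $A[x_k]$ and $B_k[x_k]$. Let $B_{k+1}$ be the matrix for which $B_{k+1}[x_k]$ is the output.

3) Set $t_{k+1}=(1-\theta)t_k+\theta\epsilon/2$. Find $(a,b)\in\mathcal X$ such that $x_{k+1}=(a,b,t_{k+1})$ satisfies
$$\|(B_{k+1}+E)[x_{k+1}]\|\le1-\theta\epsilon/8\qquad\forall\,E\in\tfrac1{16}\mathcal E_k.\tag{5}$$

4) If $t_{k+1}\le\epsilon$, return $(a,b)$ and $B=B_{k+1}$. Otherwise increase $k$ by one and go to step 1.

**Theorem 1:** Let $A$, $K$ and $\epsilon$ be as above. Algorithm 1 uses $O(K^{16})$ products with $A$ and $A^\top$. Suppose that some $(a_*,b_*)\in\mathcal X$ has $\|e^{a_*}Ae^{b_*}\|\le1$. Then, with probability at least $1-e^{-2K}$, the algorithm returns $(a,b)\in\mathcal X$ and $B$ such that
$$\|e^a(B+z(A-B))e^b\|\le e^{\epsilon}\quad\text{for all complex $z$ with }|z|\le2.\tag{6}$$
In particular, $\|e^aAe^b\|\le e^\epsilon$.

*Proof of Theorem 1:* Since $t_k-\epsilon/2\le4K(1-\theta)^k$, there are at most $32K^2$ iterations. This gives the number of products. We show that, as long as the refinements succeed, step 3 is feasible and
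$$\|B_k[x_k]\|\le1-\theta\epsilon/8,\qquad A-B_k\in\eta\,\mathcal E_k.\tag{7}$$
For $k=0$, this holds because $\|A[x_0]\|\le e^{-K}\le\eta$.

Assume (7). Since $\theta\epsilon/8\ge e^{-2K}$, Lemma 4 applies and gives
$$A-B_{k+1}\in\tfrac{\eta}{16}\mathcal E_k.\tag{8}$$

The key step is to show that moving a fraction $\theta$ of the way toward $x_*=(a_*,b_*,\epsilon/2)$ loses at most half of the robustness margin. Fix $E\in\mathcal E_k$. On the strip $0\le\operatorname{Re}\zeta\le1$, consider the bounded analytic function
$$\Psi(\zeta)=\big(A+\tfrac14e^{-11K\zeta}E\big)\big[(1-\zeta)x_k+\zeta x_*\big].$$
The imaginary part of the argument in square brackets contributes only unitary diagonal factors.

On the line $\operatorname{Re}\zeta=0$, the matrix $A+\frac14e^{-11K\zeta}E$ lies in $B_k+\frac12\mathcal E_k$. Lemma 3(b) gives $\|\Psi(\zeta)\|\le1$.

By Lemma 3(a), $\|E[x_k]\|\le2$, so $\|E[x_*]\|\le2e^{8K}$. On the line $\operatorname{Re}\zeta=1$, we therefore have
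$$\|\Psi(\zeta)\|\le e^{-\epsilon/2}+e^{-3K}\le e^{-\epsilon/4}.$$

The Hadamard three-lines theorem now gives $\|\Psi(\theta)\|\le e^{-\theta\epsilon/4}\le1-\theta\epsilon/8$. Note that $e^{-11K\theta}=e^{-11/16}>1/2$. So the point $x'=(1-\theta)x_k+\theta x_*$ satisfies
$$\|(A+E)[x']\|\le1-\theta\epsilon/8\qquad\forall\,E\in\tfrac18\mathcal E_k.$$
By (8), $B_{k+1}+\frac1{16}\mathcal E_k\subset A+\frac18\mathcal E_k$. The last coordinate of $x'$ is $t_{k+1}$, and its other coordinates lie in $\mathcal X$ by convexity. Hence step 3 is feasible.

Let $x_{k+1}$ be any solution of step 3. Taking $E=0$ in (5) gives the first part of (7) for $k+1$. By (8), we may also take $E=z(A-B_{k+1})$ for every $|z|\le1/\eta$. Lemma 3(c) then gives the second part.

At termination, (7), Lemma 3(b) and $t_{k+1}\le\epsilon$ give (6). The probability that some refinement fails is at most $32K^2e^{-3K}\le e^{-2K}$. ∎

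*Remark 1:* Step 3 is a convex feasibility problem, because the spectral norm is convex in exponential diagonal scalings (cf. [15]). Moving a fixed fraction toward an optimum in logarithmic coordinates is also the principle of box-constrained Newton methods [9]. Here the radius of the uncertainty ball is interpolated along with the scalings, so no smoothness of $\mathcal X$ is needed. This matters because multihop routes make $V$ nonsmooth.

### C. The Joint Algorithm

We return to the matrix $A$ in (2) and the parameter $K$ in (3). They meet the requirements of Section III-B, since $\|A\|\le L(\kappa+\kappa^2)$. A product with $A$ or $A^\top$ costs $2(M+1)$ rounds.

**Algorithm 2 (Fair Rate and Power Control):**

A *trial at level $\tau$* has three steps.

1) Run Algorithm 1 on $\mathcal X_\tau$. Reject if this set is empty or the run reports failure.

2) Put $s=a_0+b_0-2\epsilon\mathbf 1$, $\tilde A=e^{-2\epsilon}e^aAe^b$ and $\tilde B=e^{-2\epsilon}e^aBe^b$. Let $y\in\mathbb R^n$ have zeroth block $e^{s-b_0}v$ and all other blocks zero. Compute
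$$\sum_{j=0}^{20K}\big((I-\tilde B)^{-1}(\tilde A-\tilde B)\big)^j(I-\tilde B)^{-1}y.\tag{9}$$
Let $\hat p$ be $e^{b_0}$ times the zeroth block of (9), and set $p=e^{-\epsilon}\hat p$.

3) Reject if $p$ is not a feasible power vector. Otherwise measure $\mathsf{SINR}(p)$ in one forward round, and accept if and only if $V(\mathsf{SINR}(p))\ge e^{-4\epsilon}\tau$.

*Search:* Set $\tau_\pm=e^{\pm K}V(\mathbf 1)$ and run a trial at $\tau_-$. While $\tau_+>e^\epsilon\tau_-$, run a trial at $\sqrt{\tau_-\tau_+}$. This level replaces $\tau_-$ if the trial accepts, and replaces $\tau_+$ otherwise. Return the last accepted $p$, with rates $r$ that attain $V(\mathsf{SINR}(p))$.

**Theorem 2:** Suppose Assumptions 1 and 2, C1–C3 and U1–U2 hold. Algorithm 2 uses
$$O\Big(M\log^{17}\frac{LM\kappa}{\epsilon\delta}\Big)$$
rounds. With probability at least $1-\delta$, it returns a feasible pair $(r,p)$ with $u(r)\ge e^{-8\epsilon}u_*$. In particular, running it with $\epsilon/8$ in place of $\epsilon$ gives an $\epsilon$-optimal solution of (1) with this probability.

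*Proof of Theorem 2:* There are at most $3K$ trials, each using $O(MK^{16})$ rounds. We claim that a trial at a level $\tau\le\tau_*$ accepts with probability at least $1-e^{-2K}$.

By Lemmas 1 and 2(b), Theorem 1 applies to $\mathcal X_\tau$. Suppose that its conclusion holds. Then
$$\|\tilde B+z(\tilde A-\tilde B)\|\le e^{-\epsilon}\qquad\text{for }|z|\le2.$$
Apply Lemma 2(a) to $(a-2\epsilon\mathbf 1,b)$. It shows that $p(s)$ is feasible and has SINR vector $e^s$. Also, $p(s)$ equals $e^{b_0}$ times the zeroth block of $(I-\tilde A)^{-1}y$.

The function $z\mapsto(I-\tilde B-z(\tilde A-\tilde B))^{-1}y$ is analytic on $|z|\le2$, where its norm is at most $2\|y\|/\epsilon$. Its Taylor coefficients are the terms of (9). By Cauchy's estimate, the $j$th term has norm at most $2^{1-j}\|y\|/\epsilon$. Since $\|y\|\le e^{2K}$, we get
$$\|\hat p-p(s)\|\le2^{1-20K}e^{4K}\le e^{-9K}.$$
On the other hand, $p(s)\ge e^sv\ge e^{-4K}\mathbf 1$. It follows that $e^{-2\epsilon}p(s)\le p\le p(s)$. So $p$ is feasible and $\mathsf{SINR}(p)\ge e^{-4\epsilon}e^{a_0+b_0}$. By Lemma 1, the trial accepts, which proves the claim.

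Thus, with probability at least $1-3Ke^{-2K}\ge1-\delta$, every trial at a level at most $\tau_*$ accepts. Initially $\tau_-\le\tau_*\le\tau_+$, by Lemma 1 and $s_*\in[-K,K]^L$. So the first trial accepts, and $\tau_+\ge\tau_*$ throughout. The last accepted level is at least $e^{-\epsilon}\tau_*$. Hence $u(r)\ge e^{-5\epsilon}\tau_*\ge e^{-8\epsilon}u_*$. ∎

*Remark 2:* Conditions C3 and U2 are used only to make $\mathcal X_\tau$ convex. For the max-min utility, the condition $V(e^s)\ge\tau$ constrains each $s_l$ separately, so C3 can be dropped. Theorem 2 therefore covers problem (4) of [1] for every link rate function allowed there.

## IV. LOWER BOUNDS

In this section $C(x)=x$ and $u=u_\alpha$. Constants may depend on $\alpha$, and the network is sufficiently large. We say that a network *needs* $k$ rounds if no randomized algorithm with fewer rounds returns an $\epsilon$-optimal pair with probability $2/3$ for every $F$ allowed by Assumption 1. Computation is unrestricted. Our random matrices violate the assumptions with probability $o(1)$. In that event we simply stop the algorithm when its budget of rounds is spent.

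**Theorem 3:** Let $1\le\alpha<\infty$. There are networks with $L=M=6n$, individual power constraints, routes of at most two hops and $\kappa=3$ that need $\Omega(M)$ rounds for $\epsilon=M^{-13}$, even with reverse rounds.

**Theorem 4:** Let $1\le\alpha<\infty$. There are $c_\alpha>0$ and single-hop networks with $M=1$ and $\kappa=L^2$ that need $\Omega(L)$ rounds for $\epsilon=c_\alpha/\log L$, if only forward rounds are allowed.

**Theorem 5:** Let $0<\alpha<1$. There are $c_\alpha>0$ and single-hop networks with $M=1$ and $\kappa=2L^{2/(1-\alpha)}$ that need $\Omega(L/\log L)$ rounds for $\epsilon=c_\alpha$, even with reverse rounds.

*Proof of Theorem 3:* We encode a linear system in the bottlenecks of two-hop flows, and then use the Wishart technique of [11]. Let $W=\Gamma^\top\Gamma$, where $\Gamma$ is a standard Gaussian $\nu\times n$ matrix and $\nu\in\{n,n-1\}$. With $e_1$ the first unit vector, put
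$$\Phi=\frac{\mathbf 1\mathbf 1^\top}{2n}+\frac1{10n^2}\begin{pmatrix}W&-W\\-W&W\end{pmatrix},\qquad h=\mathbf 1+n^{-10}\begin{pmatrix}e_1\\-e_1\end{pmatrix}.$$
The rows and columns of $\Phi$ sum to one. With probability $1-o(1)$, $\|W\|\le5n$, and then $\Phi\ge0$.

The network has three groups of $2n$ links.

- Link $j$ of the first group has power $p_j\le2$, noise $1$ and no interference. It carries a one-hop flow of weight $1$.
- Link $i$ of the second group has power at most $1$, noise $1$ and interference $(\Phi p)_i$.
- Link $i$ of the third group has power at most $1$, noise $1+h_i$ and no interference.

For each $i$, a flow of weight $6$ crosses link $i$ of the second group and link $i$ of the third. Its rate is at most $1/(1+\max\{(\Phi p)_i,h_i\})$. Each forward or reverse round can be simulated by one product with $W$.

Let $U(r)=(r^{1-\alpha}-1)/(1-\alpha)$, or $\log r$ if $\alpha=1$. Let $\mathcal U$ be the weighted sum of $U$ over the flows. It is an increasing function of $u_\alpha$ with the normalized weights. Put $\Delta=\Phi p-h$ and $\mathcal U_0=6\sum_iU(1/(1+h_i))$.

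We have $\sum_jU(p_j)\le\sum_j(p_j-1)=\sum_i\Delta_i$. The derivative of $t\mapsto U(1/t)$ is $-t^{\alpha-2}\le-1/3$ on $[1,3]$. Hence every feasible allocation satisfies
$$\mathcal U\le\mathcal U_0+\sum_i\big(\Delta_i-2\max\{\Delta_i,0\}\big)=\mathcal U_0-\|\Delta\|_1.\tag{10}$$

Suppose $\nu=n$. Then $n\lambda_{\min}(W)$ converges in law to a positive random variable [16], so $\lambda_{\min}(W)\ge n^{-2}$ with probability $1-o(1)$. The vector $x=5n^{-8}W^{-1}e_1$ then has norm at most $5n^{-6}$, and $p^\circ=\mathbf 1+(x,-x)$ solves $\Phi p^\circ=h$. With all other links at full power, $p^\circ$ supports rates of order one with $\mathcal U\ge\mathcal U_0-O(\|x\|^2)$. Multiplying these rates by $1-\epsilon$ lowers $\mathcal U$ by $O(n\epsilon)$. By (10), every $\epsilon$-optimal output has $\|\Delta\|_1=O(n^{-12})$.

Suppose $\nu=n-1$. Then $W$ has a uniformly distributed unit null vector $z$, and $(z,-z)^\top\Phi=0$. Every $p$ has $\|\Delta\|_1\ge2n^{-10}|z_1|$, which exceeds $n^{-11}$ with probability $1-o(1)$.

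So an algorithm with $k-1$ rounds gives a test with $k$ products that distinguishes the two values of $\nu$ with advantage $2/3-o(1)$.

Take an orthonormal basis that begins with the direction of the first query. Projecting the other columns of $\Gamma$ onto the first column and its orthogonal complement gives
$$W=\begin{pmatrix}\chi&\sqrt\chi\,g^\top\\ \sqrt\chi\,g&gg^\top+W'\end{pmatrix}.$$
Here $\chi\sim\chi^2_\nu$, $g\sim N(0,I_{n-1})$ and $W'$ are independent, and $W'$ is distributed like $W$ with $(n-1,\nu-1)$ in place of $(n,\nu)$. The first product reveals only $(\chi,g)$, and later products reduce to products with $W'$.

By induction, the transcript of $k$ products can be generated from independent $\chi^2_\nu,\dots,\chi^2_{\nu-k+1}$ variables by a random procedure that does not depend on $\nu$. The Kullback-Leibler divergence of $\chi^2_d$ from $\chi^2_{d-1}$ is a second-order Taylor remainder of the log-gamma function at $d/2$ with step $1/2$, so it is $O(1/d)$. For $k\le n/2$, the divergence between the two transcript laws is therefore $O(k/n)$. Pinsker's inequality gives $k=\Omega(n)$. ∎

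The next two proofs use a standard fact, which follows by induction from Gaussian conditioning. If $\omega\sim N(0,I)$ is observed through adaptively chosen linear functionals, then its law given the transcript is $N(\mu,\Pi)$, where $\Pi$ is the orthogonal projector onto the common kernel of the functionals. We count the algorithm's random choices as part of the transcript.

*Proof of Theorem 4:* Take links $0,\dots,n$ with one flow each, and weights $w_0=1/2$ and $w_j=1/(2n)$ for $j\ge1$. Set $v_0=1/n$ and $v_j=1$. Write $p=(p_1,\dots,p_n)$, and impose $p_0+n^{-2}\mathbf 1^\top p\le1$. The only nonzero entries of $F$ are $F_{0j}=g_j/n$, where
$$g=\mathbf 1+\sigma\omega,\qquad\omega\sim N(0,I_n),\qquad\sigma=\frac1{6\sqrt{\log n}}.$$
With probability $1-o(1)$, $g\in[1/2,3/2]^n$. A forward round reveals one linear functional of $\omega$.

Let $m_t$ be the unweighted power mean of order $t$, and put $q=1-1/\alpha\in[0,1)$. Since $1-\alpha\le0$, the mean $m_{1-\alpha}$ is at most the geometric mean. So for $p\neq0$,
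$$u_\alpha(r)\le\sqrt{r_0\,m_{1-\alpha}(p)}\le\sqrt{\frac{m_{1-\alpha}(p)}{g^\top p/n}}\le m_q(g)^{-1/2}.\tag{11}$$
The last step is the reverse Hölder inequality, or the AM-GM inequality if $\alpha=1$. It is tight for $p\propto g^{-1/\alpha}$. Scaling this vector so that $g^\top p/n=m_q(g)^{1/2}$ leaves $p_0=1-O(1/n)$, and shows that
$$u_*\ge(1-O(1/n))\,m_q(g)^{-1/2}.\tag{12}$$

Consider an algorithm with at most $n/2-1$ rounds, and add to its transcript the value of $g^\top p$ at its output. Let $\hat g$ be the conditional mean of $g$, and put $g'=2\hat g-g$. Given the transcript, $g'$ has the same law as $g$, and $g^\top p=g'^\top p=\hat g^\top p$. The projector $\Pi$ has rank at least $n/2$. So with probability $1-o(1)$, both $g$ and $g'$ lie in $[1/2,3/2]^n$, and $\|g-g'\|^2\ge\sigma^2n$.

On this event, apply the last step of (11) to $\hat g$. On either instance, a feasible output has utility at most $m_q(\hat g)^{-1/2}$. The function $t^q$, or $\log t$ if $q=0$, is strongly concave on $[1/2,3/2]$. Hence
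$$m_q(\hat g)\ge(1+\Omega(\sigma^2))\min\{m_q(g),m_q(g')\}.$$
By (12), if $c_\alpha$ is small enough, the output fails to be $\epsilon$-optimal for at least one of $g$ and $g'$. By symmetry, the failure probability is at least $1/2-o(1)$. ∎

*Proof of Theorem 5:* Take $L$ one-hop flows of equal weight, $v=\mathbf 1$ and $\mathbf 1^\top p\le1$. Put $\lambda=L^{2/(1-\alpha)}$ and $\sigma=1/(6\sqrt{\log L})$. For each pair $f=\{l,j\}$, let $F_{lj}=F_{jl}=\lambda(1+\sigma\omega_f)$, with independent standard Gaussians $\omega_f$.

Let $\mathcal A_f$ be the event $0\le1+\sigma\omega_f\le\lambda^{-2}$. The hard distribution chooses $f$ uniformly and conditions on $\mathcal A_f$. With probability $1-o(1)$, all other off-diagonal entries of $F$ lie in $[\lambda/2,3\lambda/2]$.

On this event, sharing the power equally between the two links of $f$ gives $\sum_lr_l^{1-\alpha}=2^\alpha-o(1)$. Call a link *active* if its SINR exceeds $2/\lambda$. With at most one active link, $\sum_lr_l^{1-\alpha}\le1+2/L$. So for a small constant $\epsilon$, an $\epsilon$-optimal output has two active links. If $l$ is active and $\{l,j\}\ne f$, then $p_l>p_j$. Hence the two active links form $f$ and have the two largest powers. A successful algorithm therefore identifies $f$.

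Now run an algorithm with $k$ rounds under the unconditioned law, with $f$ uniform and independent. Let $\mathcal T$ be its transcript and $\hat f$ its guess. Given $\mathcal T$ and $f$, we have $\omega_f\sim N(\mu_f,1-\ell_f)$. At most $kL$ functionals were observed, so $\sum_f\ell_f\le kL$. By the law of total variance,
$$\mathbb E\mu_f^2=\mathbb E\ell_f\le\frac{2k}{L-1}.$$

Suppose that $k$ is at most a small multiple of $L/\log L$. By Markov's inequality, $\mu_f^2$ and $\ell_f$ are both at most $10^{-4}\sigma^2$ with probability at least $0.99$. In that case, the conditional density of $\omega_f$ is at least $0.9$ times the standard Gaussian density on $[-1/\sigma,1/\sigma]$. This interval contains all values allowed by $\mathcal A_f$. By Bayes' rule, the probability of a wrong guess under the hard distribution is
$$\mathbb E\Big[\frac{\mathbb P(\mathcal A_f\mid\mathcal T,f)}{\mathbb P(\mathcal A_f)}\,1_{\{\hat f\ne f\}}\Big]\ge0.9\,(0.99-o(1)).$$
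So the algorithm succeeds with probability less than $2/3$. ∎

*Remark 3:* The three bounds also hold for the Shannon function, with $\epsilon$ halved and $\kappa$ replaced by $2\kappa^3/\epsilon$. Indeed, multiplying $F$ and $v$ by $2\kappa^2/\epsilon$ divides every SINR by this factor and makes it at most $\epsilon/2$. In that range, $(1-\epsilon/2)x\le\log(1+x)\le x$.

Adding idle links and repeating constraints extends the bounds to all $1\le M\le L$. Table I combines them with Theorem 2 and the trivial upper bound $L$.

| Fairness | Forward rounds only | Forward and reverse rounds |
|---|---|---|
| $0<\alpha<1$ | $\tilde\Theta(L)$ | $\tilde\Theta(L)$ |
| $1\le\alpha<\infty$ | $\Theta(L)$ | $\tilde\Theta(M)$ |

TABLE I: Worst-case number of rounds for weighted $\alpha$-fairness with the CDMA or Shannon function. Here $M\le L$, and $\kappa$ and $1/\epsilon$ are sufficiently large fixed powers of $L$. The tilde hides factors polylogarithmic in $L$.

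## V. CONCLUSIONS

For finite $\alpha\ge1$, a reciprocal channel and inverse polynomial accuracy, the worst-case cost of measuring a network for $\alpha$-fair rate and power control is set by the number of power constraints, up to logarithmic factors. With few constraints, this is far below the cost of learning the channel. The saving disappears, up to a logarithm, without reciprocity or for $0<\alpha<1$.

The upper bound is asymptotic. Its exponent is large, and we make no claim about running time or about networks of practical size. The lower bounds do not apply to max-min fairness. Noisy measurements and distributed computation are not treated here.

## APPENDIX

### A. Refining a Model of a Nonnegative Matrix

Let $\mathcal Z$ be the set of real positive semidefinite $d\times d$ matrices with nonpositive off-diagonal entries, where $d\ge2$. We reduce Lemma 4 to a symmetric learning problem over $\mathcal Z$. The next lemma is a variant of the recovery theorems of [10], and its method of matrix multiplicative weights with random projections is theirs. We include a proof because our matrix is only close to $\mathcal Z$.

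**Lemma 5:** Let $H\in\mathcal Z$ be known and positive definite, let $Y$ be symmetric, and let $0<\xi\le1/10$. Suppose that some $X\in\mathcal Z$ satisfies $X\preceq2H$ and $\pm(Y-X)\preceq\xi H$. From $O(\xi^{-5}\log^3(d/(\xi\delta')))$ products with $Y$, one can find, with probability at least $1-\delta'$, a symmetric $\hat Y$ with $\pm(Y-\hat Y)\preceq22\xi H$.

*Proof of Lemma 5:* We begin with a sampling fact. If $X'\in\mathcal Z$ is positive definite, then $h=X'^{-1}\mathbf 1>0$ and
$$X'=\sum_{i<j}|X'_{ij}|h_ih_j\Big(\frac{e_i}{h_i}-\frac{e_j}{h_j}\Big)\Big(\frac{e_i}{h_i}-\frac{e_j}{h_j}\Big)^{\!\top}+\sum_i\frac{e_ie_i^\top}{h_i}.$$
Let $\hat\Sigma$ be the empirical second moment of $O(\xi^{-2}\log(d/\delta''))$ independent samples from $N(0,\Sigma)$. We apply Gaussian covariance concentration in dimension two [17] and a union bound. With probability at least $1-\delta''$, each $2\times2$ principal submatrix of $\hat\Sigma$ lies between $1-\xi$ and $1+\xi$ times that of $\Sigma$ in the semidefinite order. By the decomposition above and continuity,
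$$|\operatorname{tr}X'(\hat\Sigma-\Sigma)|\le\xi\operatorname{tr}X'\Sigma\qquad\text{for all }X'\in\mathcal Z\text{ simultaneously}.\tag{13}$$

Set $J=\lceil\xi^{-2}\log d\rceil$ and $\delta''=\delta'/(2J)$. Let $\phi$ be a Taylor polynomial of $e^{y/2}$, of degree $O(\xi^{-1}\log d)$, such that $|\phi(y)^2-e^y|\le\xi e^y$ for $|y|\le3\xi J$.

We construct $X_1,\dots,X_J\in\mathcal Z$ with $X_t\preceq2H$. Write
$$N_t=H^{-1/2}(Y-X_t)H^{-1/2},\qquad Z_t=\xi(N_1+\dots+N_t),\qquad Z_0=0.$$
Then $\|N_t\|\le3$, and a product with $Z_t$ costs one product with $Y$.

Given $X_1,\dots,X_t$, define for each sign
$$\Sigma_\pm=H^{-1/2}\phi(\pm Z_t)^2H^{-1/2}.$$
A sample from $N(0,\Sigma_\pm)$ costs $\deg\phi$ products. Form $\hat\Sigma_\pm$ as above, and assume (13) for both signs. One more product per sample gives $\operatorname{tr}Y\hat\Sigma_\pm$. Choose any $X_{t+1}\in\mathcal Z$ with $X_{t+1}\preceq2H$ and
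$$|\operatorname{tr}(Y-X_{t+1})\hat\Sigma_\pm|\le\xi\operatorname{tr}H\hat\Sigma_\pm.$$
This convex problem is feasible, since $X$ solves it.

Fix a sign, drop it from $\Sigma$ and $\hat\Sigma$, and put $w=\operatorname{tr}H\Sigma=\operatorname{tr}\phi(\pm Z_t)^2$. Applying (13) to $X$, $X_{t+1}$ and $H$ gives
$$\begin{aligned}|\operatorname{tr}(Y-X_{t+1})\Sigma|&\le|\operatorname{tr}(Y-X)\Sigma|+|\operatorname{tr}(X-X_{t+1})(\Sigma-\hat\Sigma)|+|\operatorname{tr}(X-X_{t+1})\hat\Sigma|\\&\le\xi w+4\xi w+2\xi(1+\xi)w\le8\xi w.\end{aligned}$$
The left side equals $|\operatorname{tr}N_{t+1}\phi(\pm Z_t)^2|$. Replacing $\phi^2$ by the exponential, we get
$$|\operatorname{tr}N_{t+1}\exp(\pm Z_t)|\le12\xi\operatorname{tr}\exp(\pm Z_t).$$

For symmetric $Z,Z'$, the Golden-Thompson inequality states that $\operatorname{tr}\exp(Z+Z')\le\operatorname{tr}(\exp Z\exp Z')$. Together with $\exp(\pm\xi N_{t+1})\preceq I\pm\xi N_{t+1}+9\xi^2I$, it gives
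$$\operatorname{tr}\exp(\pm Z_{t+1})\le(1+21\xi^2)\operatorname{tr}\exp(\pm Z_t).$$
Hence $\|Z_J\|\le\log d+21\xi^2J\le22\xi^2J$. The average $\hat Y=(X_1+\dots+X_J)/J$ has the required accuracy. Multiplying the numbers of steps, samples per step and products per sample gives the stated cost. ∎

*Proof of Lemma 4:* Put $\Lambda=\Lambda_B$, $E=A-B$ and $N=\Lambda^{-1/2}E^\sharp\Lambda^{-1/2}$. Then $\|N\|\le\eta$, the spectrum of $\Lambda$ lies in $[e^{-2K},2]$, and $\|A\|\le1$ by Lemma 3(b). We estimate $N$ one spectral scale at a time.

Fix $\beta>0$, and define the known, commuting, positive definite matrices
$$P=\beta(\beta I+\Lambda)^{-1},\qquad Q=I-P,\qquad T=(PQ)^{1/2}.$$
Consider also the unknown matrix
$$P'=\beta(\beta I+\Lambda-E^\sharp)^{-1}=\frac\beta{1+\beta}\sum_{j\ge0}(1+\beta)^{-j}\begin{pmatrix}0&A\\B^\top&0\end{pmatrix}^{j}.$$
The series shows that $P'$ is entrywise nonnegative and $\|P'\|\le1$. With $B$ in place of $A$, it shows that $P\ge0$. So $X=\Lambda_{P'}$ and $H=\Lambda_P$ belong to $\mathcal Z$, with $d=4n$, and $H\succ0$. This is where the nonnegativity of $A$ is essential.

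Expanding $P'$ in powers of $E^\sharp=\Lambda^{1/2}N\Lambda^{1/2}$ gives
$$P'=P+TNT+TN'T,\qquad N'=NQN(I-QN)^{-1},\qquad\|N'\|\le2\eta^2.$$
Let $Y=\Lambda_{P+TNT}$. Since $TNT=\beta^{-1}PE^\sharp P$, a product with $Y$ costs one product with $A$ and one with $A^\top$.

We have $H-\mathrm{diag}(Q,Q)=\begin{pmatrix}P&-P\\-P&P\end{pmatrix}\succeq0$ and $T^2\preceq Q$. So for any real matrix $Z$ and any $y=(f,g)$,
$$2|f^\top TZTg|\le\|Z\|\,(f^\top Qf+g^\top Qg)\le\|Z\|\,y^\top Hy.$$
Taking $Z=N'$ gives $\pm(Y-X)\preceq2\eta^2H$. Taking $Z=N+N'$ gives $X\preceq2H$. Apply Lemma 5 with $\xi=2\eta^2$ and $\delta'=e^{-4K}$. After $O(K^{13})$ products, we know $\hat Y$ with
$$|y^\top(Y-\hat Y)y'|\le44\eta^2\sqrt{(y^\top Hy)(y'^\top Hy')}\qquad\forall\,y,y'.\tag{14}$$

Choose $y=(f,0)$ and $y'=(Q^{-1/2}g,Q^{-1/2}g)$. Then
$$y^\top Hy=\|f\|^2,\qquad y'^\top Hy'=2\|g\|^2,\qquad y^\top(H-Y)y'=f^\top TNP^{1/2}g.$$
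By (14), the known bilinear form $y^\top(H-\hat Y)y'$ determines $TNP^{1/2}$ to within $63\eta^2$ in spectral norm. The choice $y=(Q^{-1/2}f,Q^{-1/2}f)$ and $y'=(0,g)$ determines $P^{1/2}NT$ to the same accuracy.

Carry this out for $\beta_k=2^{1-k}$, $k=0,\dots,3K$. Let $\Pi_k$ be the spectral projector of $\Lambda$ for the interval $(\beta_k/2,\beta_k]$. These projectors sum to $I$. With $\Pi_{\ge k}=\sum_{j\ge k}\Pi_j$ and $\Pi_{>k}=\sum_{j>k}\Pi_j$, we have
$$N=\sum_k\big(\Pi_kN\Pi_{\ge k}+\Pi_{>k}N\Pi_k\big).\tag{15}$$

At $\beta=\beta_k$, the eigenvalues of $T$ on the range of $\Pi_k$ are at least $\sqrt2/3$. Those of $P^{1/2}$ on the range of $\Pi_{\ge k}$ are at least $1/\sqrt2$. Therefore
$$\Pi_kN\Pi_{\ge k}=(\Pi_kT^{-1})(TNP^{1/2})(P^{-1/2}\Pi_{\ge k})$$
is known to within $189\eta^2$. The same holds for $\Pi_{>k}N\Pi_k$, using $P^{1/2}NT$. There are at most $8K$ terms in (15), so we know a matrix $\hat N$ with
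$$\|N-\hat N\|\le1512K\eta^2\le\eta/32.$$

Finally, choose any $B'\ge0$ such that
$$\big\|\Lambda^{-1/2}(B'-B)^\sharp\Lambda^{-1/2}-\hat N\big\|\le\eta/32.$$
This convex problem is feasible, since $A$ solves it. The triangle inequality gives $\|A-B'\|_B\le\eta/16$. We have used $O(K^{14})$ products, and the failure probability is at most $4Ke^{-4K}\le e^{-3K}$. ∎

## REFERENCES

[1] D. W. H. Cai, C. W. Tan, and S. H. Low. Optimal max-min fairness rate control in wireless networks: Perron-Frobenius characterization and algorithms. In *Proc. of IEEE INFOCOM*, 2012.

[2] F. P. Kelly, A. Maulloo, and D. Tan. Rate control for communication networks: Shadow prices, proportional fairness and stability. *J. Oper. Res. Soc.*, 49(3):237–252, 1998.

[3] J. Mo and J. Walrand. Fair end-to-end window-based congestion control. *IEEE/ACM Trans. on Networking*, 8(5):556–567, 2000.

[4] M. Chiang. Balancing transport and physical layers in wireless multihop networks: Jointly optimal congestion control and power control. *IEEE J. Sel. Areas Commun.*, 23(1):104–116, 2005.

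[5] J. Papandriopoulos, S. Dey, and J. S. Evans. Optimal and distributed protocols for cross-layer design of physical and transport layers in MANETs. *IEEE/ACM Trans. on Networking*, 16(6), 2008.

[6] S. Stańczak, M. Wiczanowski, and H. Boche. Distributed utility-based power control: Objectives and algorithms. *IEEE Trans. on Signal Processing*, 55(10), 2007.

[7] C. W. Tan and S. Chen. DIFFRACT: Neuralized utility maximization for wireless networks by differentiable programming. arXiv:2606.07114, 2026.

[8] A. Ahmadinejad, A. Jambulapati, A. Saberi, and A. Sidford. Perron-Frobenius theory in nearly linear time: Positive eigenvectors, M-matrices, graph kernels, and other applications. In *Proc. of ACM-SIAM SODA*, 2019.

[9] M. B. Cohen, A. Mądry, D. Tsipras, and A. Vladu. Matrix scaling and balancing via box constrained Newton's method and interior point methods. In *Proc. of IEEE FOCS*, 2017.

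[10] A. Jambulapati, J. Li, C. Musco, K. Shiragur, A. Sidford, and K. Tian. Structured semidefinite programming for recovering structured preconditioners. arXiv:2310.18265, 2023. See also A. Jambulapati, K. Shiragur, and A. Sidford, arXiv:1812.06295, 2018.

[11] M. Braverman, E. Hazan, M. Simchowitz, and B. Woodworth. The gradient complexity of linear regression. In *Proc. of COLT*, 2020.

[12] M. Dereziński, E. N. Epperly, and R. A. Meyer. The matrix-vector complexity of $Ax=b$. arXiv:2602.04842, 2026.

[13] J. Diakonikolas and G. Kornowski. Nearly-tight oracle complexity of packing and covering linear programs. arXiv:2611.30805, 2026.

[14] A. Ahmadinejad, J. Peebles, E. Pyne, A. Sidford, and S. Vadhan. Singular value approximation and sparsifying random walks on directed graphs. In *Proc. of IEEE FOCS*, 2023.

[15] R. S. Sezginer and M. L. Overton. The largest singular value of $e^XA_0e^{-X}$ is convex on convex sets of commuting matrices. *IEEE Trans. on Automatic Control*, 35(2):229–230, 1990.

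[16] A. Edelman. Eigenvalues and condition numbers of random matrices. *SIAM J. Matrix Anal. Appl.*, 9(4):543–560, 1988.

[17] R. Vershynin. *High-Dimensional Probability*, Chapter 4. Cambridge University Press, 2018.
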